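# Separation in a Dynamic Chain Event Graph and its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The known rules for reading conditional independence from a Dynamic Chain Event Graph (DCEG) are only sufficient. We ask whether there is a complete rule, playing the part that d-separation plays for a Bayesian Network. For two time-slice graphs (2T-DCEGs) on a product event tree, the answer depends on the colouring. Without colours, a cut-vertex criterion is sound and complete for all conditional and context-specific statements about the variables. With colours, the possible sets of separating contexts are exactly the zero sets of real weighted automata. No finite-state criterion is then both sound and complete, and it is undecidable whether two observed variables can ever be separated by other observed variables. These negative results need no structural zeros and no special probability values. Nevertheless, any regular family of statements about an $N$ time-slice graph can be verified by a randomised polynomial-time algebraic test.

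## 1. Introduction

A graphical model is useful in elicitation largely because its independence statements can be shown to an expert before any probability has been specified. For a Bayesian Network, d-separation finds all of these statements and no others [1, 2]. The Dynamic Chain Event Graph (DCEG) [3], and in particular the $N$ Time-Slice DCEG ($N$T-DCEG) of Collazo and Smith [4, 5], extends the Dynamic Bayesian Network (DBN) to processes with context-specific structure. This paper studies how far the theory of separation extends with it. The results are as follows:

1. A cut-vertex criterion finds exactly the statements implied by an uncoloured 2T-DCEG (Theorem 1).
2. For a coloured $N$T-DCEG, a regular family of statements, even an infinite one, can be verified in randomised polynomial time (Theorem 2).
3. The sets of separating contexts that occur in coloured graphs are exactly the zero sets of weighted automata (Theorem 3).
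4. For coloured 2T-DCEGs, the existence of an observed separating set is undecidable, and no finite-state criterion is sound and complete (Theorem 4 and Corollary 2).

For acyclic Chain Event Graphs (CEGs), separation results begin with Smith and Anderson [6]. Thwaites and Smith [7] gave a cut-vertex theorem for uncoloured CEGs, and the criterion of Theorem 1 is the dynamic form of theirs. Coloured acyclic graphs are studied by Wilkerson [8]. Garrabrant et al. [9] give a complete criterion for functions of independent factors, each of which has its own free distribution.

For cyclic graphs, sufficient conditions are given in [4, 5, 10]. The obstacle to completeness is that the same parameters act in every time-slice. One cannot create dependence along a chosen path while switching it off elsewhere. Aghamov et al. [11] point out this obstacle for DBNs. They also show that deciding whether a numerically specified DBN ever satisfies a statement is at least as hard as the Skolem problem, whereas the corresponding question about d-separation is decidable. Our negative results concern what the graph alone implies, for all parameter values.

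The following example shows that repeated parameters can create independences.

**Example 1.** *Every week a prison produces a binary report $U(t)$ on an inmate. The reports are independent and identically distributed. One officer bases an assessment $V_1(t)$ on $U(t)$. An independent binary variable $X(t)$ records whether the report reaches a second officer in time. That officer bases an assessment $V_2(t)$ on $U(t)$ if it does, and treats $U(t-1)$ in the same way if it does not.*

*Clearly $X(t)\perp V_1(t)$. Also $X(t)\perp V_2(t)$, because the two reports have the same distribution. But $X(t)$ is in general not independent of the pair $(V_1(t),V_2(t))$, since the assessments are correlated only when they use the same report. So no criterion that separates two sets by separating their members in pairs can be sound and complete here.*

Section 2 fixes the definitions. Section 3 presents the separation theorem and Section 4 the algebraic test. Section 5 shows that time-homogeneity lets a coloured graph multiply integer matrices, and Section 6 draws the consequences for separation. The longer proofs are in the appendices.

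## 2. Independence Statements in an $N$T-DCEG

We work with the stratified graphs of [5], without time-invariant covariates or terminating events. Each time-slice $t=0,1,\dots$ contains variables $Z_1(t),\dots,Z_m(t)$, each with a finite state space of size at least two. List all variables in order as $x_1,x_2,\dots$. We call the index $\tau$ a *step*. If $x_\tau=Z_\ell(t)$, the step has *level* $\ell$. A *situation* is a sequence of values for $x_1,\dots,x_{\tau-1}$, and it has the level and time-slice of $\tau$.

The situations are partitioned into *stages*, or colours, each lying within one level. From time-slice $N-1$ on, the stage of a situation is a fixed function of its values in the current and the previous $N-1$ time-slices. Each stage carries a strictly positive probability vector for the next variable. These vectors are otherwise unrestricted, and together they form the parameter $\theta$.

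The $N$T-DCEG $\mathbb C$ merges two situations if they are in the same stage and remain so after every common continuation. Situations in a time-slice $t\le N-2$ are merged only within that time-slice. We call the finitely many resulting vertices *positions*. The edge labelled $x$ leads from position $w$ to position $\delta(w,x)$ with probability $\theta_w(x)$. We write $q_\tau$ for the position occupied just before step $\tau$.

**Definition 1.** An $N$T-DCEG is **simple**, or uncoloured, if distinct positions are in distinct stages.

**Definition 2.** A **statement** has the form
$$x_A\perp x_B\mid x_C,\ x_D=d,$$
where $A,B,C,D$ are disjoint finite sets of steps. The event $x_D=d$ is its **context**. The statement is **ordinary** if $D=\emptyset$. It is **implied** by $\mathbb C$ if it holds for every $\theta$.

We encode a statement as a word with one letter for each step. The letter is $A$, $B$, $C$, a blank, or the value prescribed by the context. A family of statements is *regular* if it is given by a language accepted by a finite automaton. For example, the Granger non-causality hypothesis
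$$Z_2(t+1)\perp (Z_1(0),\dots,Z_1(t))\mid Z_2(0),\dots,Z_2(t),\qquad t=0,1,\dots,$$
is a regular family.

## 3. A Separation Theorem for a Simple 2T-DCEG

Conditioning on $x_C$ means conditioning on each of its values, so it suffices to treat $C=\emptyset$. Fix a context $x_D=d$. Let $\mathcal W_1$ contain only the root, and put
$$\mathcal W_{\tau+1}=\{\delta(w,x): w\in\mathcal W_\tau,\ x\text{ allowed by the context at step }\tau\}.$$

**Definition 3.** A step $\tau$ is a **cut step** for the context if $|\mathcal W_\tau|=1$.

Graphically, we unroll $\mathbb C$ and delete the edges that contradict the context. At a cut step, all remaining paths from the root pass through one vertex.

**Theorem 1.** *A simple 2T-DCEG implies $x_A\perp x_B\mid x_D=d$ if and only if, for all $a\in A$ and $b\in B$, there is a cut step $\tau$ with $\min(a,b)<\tau\le\max(a,b)$.*

*Proof.* See Appendix A. ∎

One forward sweep through the graph therefore settles every statement with a given context.

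**Example 2.** *Let $Z_1(t)$ record low or high contact with recruiters, and let $Z_2(t)$ record whether an inmate is radicalised. For $t\ge1$, take two positions at level 1, one for each value of $Z_2(t-1)$. At level 2 take one position for high contact, and two for low contact, again according to $Z_2(t-1)$.*

*Given high contact in week $t$, the step of $Z_2(t)$ is a cut step. Hence $Z_2(t-1)\perp Z_2(t+s)$ in that context for every $s\ge0$. Given low contact there is no cut step between these variables, and Theorem 1 shows that none of the corresponding statements is implied.*

## 4. Verifying Statements in an $N$T-DCEG

The cut criterion is sound for coloured graphs, but Example 1 shows that it is incomplete. There is a complete algebraic test. It combines the polynomial argument for faithfulness [2] with the classical equivalence test for weighted automata [12, 13]. Call $\theta$ *faithful* if it satisfies only the implied statements.

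**Theorem 2.** *Let $\mathbb C$ be an $N$T-DCEG with $n$ positions. Let $\mathcal F$ be a family of statements accepted by a possibly non-deterministic automaton with $r$ states.*

1. *Almost every $\theta$ is faithful.*
2. *All statements of $\mathcal F$ hold at $\theta$ if those with words of length less than $2n^2r$ do.*
3. *Whether $\mathbb C$ implies all of $\mathcal F$ can be decided in randomised polynomial time with one-sided error.*

*Proof.* A statement holds at $\theta$ exactly when all the minors
$$p(a,b,c,d)\,p(a',b',c,d)-p(a,b',c,d)\,p(a',b,c,d)\tag{1}$$
vanish, where $p$ is the law of $(x_A,x_B,x_C,x_D)$. Over all statements these are countably many polynomials in $\theta$. This proves part 1.

Let $M_x$ have entry $\theta_w(x)$ at $(w,\delta(w,x))$ and zeros elsewhere. Each probability in (1) is obtained by multiplying out $M_x$ at the steps where a value $x$ is specified and $\sum_xM_x$ at the blank steps. So (1) equals $\alpha N_1\cdots N_L\beta$ for fixed vectors $\alpha,\beta$ of dimension $2n^2$. Here $N_\tau$ is a direct sum of two Kronecker products, and it depends only on the letter and values at step $\tau$.

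For a state $e$ of the automaton, let $V_e(L)$ be the span of the vectors $\alpha N_1\cdots N_l$, over all words of length $l\le L$ that lead to $e$ and all choices of values. The spaces for $L+1$ are determined by those for $L$. Their total dimension starts at one or more, never decreases, and is at most $2n^2r$. They are therefore constant from $L=2n^2r-1$ on. The family holds exactly when $\beta$ annihilates the final spaces at the accepting states. This proves part 2. For rational $\theta$, maintaining bases of these spaces takes polynomial time.

If $\mathcal F$ is not implied, parts 1 and 2 give a non-zero minor of degree at most $4n^2r$. Let $s$ be the largest size of a state space. Draw each free coordinate of $\theta$ independently from $8n^2r$ equally spaced rationals in $(0,1/s)$. By the Schwartz–Zippel lemma [14], that minor is non-zero with probability at least $1/2$. ∎

## 5. The Relationship between a 2T-DCEG and a Weighted Automaton

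**Definition 4.** A **series** on a finite alphabet is a function of the form
$$\varphi(\omega_0\cdots\omega_t)=\alpha M(\omega_0)\cdots M(\omega_t)\beta,$$
with real square matrices $M(\cdot)$, a row vector $\alpha$ and a column vector $\beta$. It is an **integer series** if all entries are integers.

These are the functions computed by weighted automata [12]. They are closed under sums and pointwise products, by direct sums and Kronecker products. On words of length at least two, we may let $\alpha$ depend on the first letter and $\beta$ on the last, by adding an initial and a final index.

We use two kinds of variable. An *exogenous* variable has a single stage, shared by all time-slices. All copies of all exogenous variables are independent, and we may think of them as generated before the other variables.

Next, let $F$ be a $\pm1$-valued function of earlier variables in the current and previous time-slices. We write $V\leftarrow F$ if $V$ takes the values $\pm1$ and has two stages, selected by $F$. Then
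$$E[V\mid\text{past}]=a_V+b_VF,\qquad |a_V|+|b_V|<1,$$
with $a_V,b_V$ otherwise free. For $\sigma\in\{-1,0,1\}$, let $\sigma\circ V$ denote $\sigma V$ if $\sigma\neq0$, and $1$ if $\sigma=0$.

The next lemma extracts exact integers from unknown probabilities. It rests on von Neumann's observation [15] that heads–tails and tails–heads are equally likely for any coin.

**Lemma 1.** *Let $\Omega(t)$ be a fixed function of some exogenous variables in time-slice $t$, and let $\varphi$ be an integer series on its values. One can effectively add exogenous $\pm1$-valued variables $X,K_1,\dots,K_r$ and two-stage variables $V,Y$, driven only by $X$, $K$ and $\Omega$, so that in the resulting 2T-DCEG*
$$E[Y(t)\mid X(0),\Omega(0),\dots,\Omega(t)]=c_t+\gamma_t\,\varphi(\Omega(0)\cdots\Omega(t))\,X(0),\qquad t\ge1.\tag{2}$$
*Here $c_t$ may depend on the $\Omega$'s but not on $X(0)$. The factor $\gamma_t$ is a non-zero polynomial in the parameters of the added variables alone.*

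*Proof.* Adding an initial index, assume $\alpha=(1,0,\dots,0)$. Write $M(\omega)$ for the product along a word $\omega$. We define two kinds of *tile*.

- An *inner* tile is $(p,\omega,p',h)$, with $|\omega|=2$ and an integer $1\le h\le|M(\omega)_{pp'}|$. It starts at index $p$ and ends at $p'$.
- A *final* tile is $(p,\omega,h)$, with $|\omega|\in\{2,3\}$ and an integer $1\le h\le|(M(\omega)\beta)_p|$. It starts at $p$.

The sign of a tile is the sign of the entry that bounds $h$. A *tiling* of a word is a sequence of inner tiles followed by one final tile. It must start at index 1, each tile must start where the previous one ends, and the tiles must spell the word. Expanding the matrix product shows that, on words of length at least two, $\varphi$ is the sum over tilings of the product of the signs.

Give the tiles $\pi$ distinct codes $\kappa(\pi)\in\{\pm1\}^r$, and take one further code $\kappa_*$. Let all codes have first coordinate $+1$. Write $K=(K_1,\dots,K_r)$. For $t\ge1$ define $\sigma_t$ as follows:

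- $\sigma_t=\operatorname{sign}\pi$ if $K(t-1)=\kappa(\pi)$, $K(t)=-\kappa(\pi)$, and $\Omega(t-1)\Omega(t)$ are the first two letters of $\pi$;
- $\sigma_t=1$ if $K(t-1)=-\kappa(\pi)$, $K(t)=\kappa(\pi')$, and $\pi$ is an inner tile that ends where $\pi'$ starts;
- $\sigma_t=1$ if $K(t-1)=-\kappa(\pi)$, $K(t)=\kappa_*$, and $\pi$ has a third letter, equal to $\Omega(t)$;
- $\sigma_t=0$ otherwise.

Let $\sigma_0$ be the indicator that $K(0)$ codes a tile starting at index 1. Let $\rho_t$ be the indicator that $K(t)=\kappa_*$, or that $K(t)=-\kappa(\pi)$ for a two-letter final tile $\pi$. Set
$$V(0)\leftarrow\sigma_0\circ X(0),\qquad V(t)\leftarrow\sigma_t\circ V(t-1),\qquad Y(t)\leftarrow\rho_t\circ V(t).$$

Given all exogenous variables, the mean of $Y(t)$ is affine in $X(0)$, with slope $b_Yb_V^{t+1}\sigma_0\cdots\sigma_t\rho_t$. The product $\sigma_0\cdots\sigma_t\rho_t$ is non-zero exactly when $K(0),\dots,K(t)$ is
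$$\kappa(\pi_1),\,-\kappa(\pi_1),\,\kappa(\pi_2),\,-\kappa(\pi_2),\,\dots$$
for a tiling $\pi_1,\pi_2,\dots$ of $\Omega(0)\cdots\Omega(t)$, followed by $\kappa_*$ if $t$ is even. It then equals the product of the signs of the tiles.

Put $p_j=P(K_j=1)$. Every such sequence has the same probability, namely $\big(\prod_jp_j(1-p_j)\big)^{\lfloor(t+1)/2\rfloor}$, multiplied by $P(K=\kappa_*)$ if $t$ is even. Averaging over $K$ gives (2). ∎

**Definition 5.** Let $X,Y,O$ be distinct variables of $\mathbb C$, and let $\Sigma$ be the state space of $O$. Their **separating language** is the set of non-empty words $o_1\cdots o_t$ over $\Sigma$ for which $\mathbb C$ implies
$$X(0)\perp Y(t)\mid O(1)=o_1,\dots,O(t)=o_t.$$

**Theorem 3.** *For a set $\mathcal L$ of non-empty words over $\Sigma$, the following are equivalent:*

1. *$\mathcal L$ is a separating language of an $N$T-DCEG for some $N$;*
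2. *$\mathcal L$ is a separating language of a 2T-DCEG;*
3. *$\mathcal L$ is the zero set of a series.*

*Proof.* See Appendix B. ∎

Even marginal independence is affected.

**Corollary 1.** *From an integer linear recurrence sequence $(u_t)$ one can construct a 2T-DCEG that, for $t\ge1$, implies $X(0)\perp Y(t)$ if and only if $u_t=0$. Deciding whether there is such a lag is therefore at least as hard as the Skolem problem.*

*Proof.* Take $\Omega$ constant in Lemma 1, and let $\varphi$ have the value $u_t$ on the word of length $t+1$. ∎

## 6. The Limits of Reading a Coloured Graph

We now turn to ordinary statements, in which no values are specified. A basic task is to find observed variables that separate a given pair. Some variables must be hidden for this to be a real question in general, since a fully observed time-slice separates its past from its future.

We use the following result [16]. Given two $9\times9$ integer matrices $M_1,M_2$ and integer vectors $\alpha,\beta$, it is undecidable whether
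$$\psi(\mathbf i)=\alpha M_{i_1}\cdots M_{i_n}\beta$$
vanishes for some non-empty word $\mathbf i=i_1\cdots i_n$ over $\{1,2\}$.

**Theorem 4.** *From integer $M_1,M_2,\alpha,\beta$ of any dimension one can construct a 2T-DCEG with four observed variables $O_1,O_2,S,T$ and the following properties.*

1. *Let $C_{\mathbf i}=\{O_{i_r}(2r-2),\,O_{i_r}(2r-1):r=1,\dots,n\}$. Then $S(2n-1)\perp T(2n-1)\mid C_{\mathbf i}$ is implied if and only if $\psi(\mathbf i)=0$.*
2. *Suppose $S(t)\perp T(t)\mid C$ is implied for some $t\ge1$ and some finite set $C$ of other observed variables, taken from any time-slices. Then $\psi$ vanishes on some non-empty word.*

*Hence it is undecidable whether, in a given 2T-DCEG, two given observed variables are separated at some time $t\ge1$ by some finite set of other observed variables.*

*Proof.* See Appendix C. ∎

**Definition 6.** A separation criterion is **finite-state** if, for each fixed graph, the statements it accepts form a regular family.

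By Büchi's theorem [17], every property of words definable in monadic second-order logic is regular. A set of vertices or edges of the unrolled graph is a fixed finite number of sets of steps. So Definition 6 covers every criterion expressible by quantifying over such sets, using adjacency, colours and the marks of the statement. This includes conditions on paths, ancestors and cuts. Theorem 1 and d-separation in an unrolled DBN are both examples.

**Corollary 2.** *There is a 2T-DCEG for which no finite-state criterion is sound and complete, even for ordinary statements about two single variables.*

*Proof.* In Theorem 4 take $M_1=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, $M_2=M_1^{-1}$, $\alpha=(1,0)$ and $\beta=(0,1)^{\top}$. Then $\psi(1^n2^{n'})=n-n'$. Suppose a deterministic automaton accepts exactly the implied ordinary statements about two single variables. For some $n\ne n'$ it reaches the same state after the prefixes corresponding to $1^n$ and $1^{n'}$. It then gives the same answer for $1^n2^n$ and $1^{n'}2^n$, contradicting part 1 of the theorem. ∎

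## 7. Conclusions

A simple 2T-DCEG can be read completely from its cut-vertices. In a coloured one, time-homogeneity produces independences governed by the vanishing of matrix products. An expert's hypothesis can still be checked, for all times at once, by Theorem 2. No algorithm, however, can decide in general whether an observed separating set exists.

The negative results hold for every class of DCEGs that contains the one used here. Theorem 1 is proved only for $N=2$ and product event trees. Its proof uses the fact that the position entered at the end of a time-slice depends on that time-slice alone. We have not settled whether the cut criterion is complete for simple graphs with $N\ge3$.

## Appendix A. Proof of Theorem 1

Truncate the process at the end of a time-slice beyond $A\cup B\cup D$. A step is *free* if it is not in $D$. Throughout, histories agree with the context, so they form a product set.

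**Soundness.** The conditional probability of a history is proportional to $\prod_\tau\theta_{q_\tau}(x_\tau)$. At a cut step this splits into a function of the earlier labels and a function of the remaining ones. The stretches between consecutive cut steps are therefore mutually independent. The condition of the theorem says that no stretch meets both $A$ and $B$.

**Completeness.** Let $i<j$ be free steps with no cut step in $(i,j]$. Let $u$ and $v$ be the indicators of one value of $x_i$ and one value of $x_j$. We show that their conditional covariance is non-zero for some $\theta$. We start from parameters that make the time-slices independent, and perturb them so that a single chain of dependence dominates.

*Step 1: base laws and blocks.* Take two positions at the same level, either both in time-slice 0 or both later. Call them equivalent if every completion of the current time-slice, whether or not the context allows it, takes them to the same position. Write $\bar w$ for the class of $w$.

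The classes, with the induced labelled edges, form two acyclic graphs, one for time-slice 0 and one for the later time-slices. In each, direct all level-$m$ edges to a sink. Since $N=2$, all level-1 positions after time-slice 0 are equivalent, so each graph has a single source. A level-$m$ edge $(\bar w,x)$ determines the position $\delta(w,x)$ at which the next time-slice is entered.

Give the edges of these graphs arbitrary positive *weights*. The normalised product of weights is a law on paths whose transition probabilities $\bar\theta(\bar w,x)$ are rational functions of the weights. The parameter $\theta_w=\bar\theta(\bar w,\cdot)$, conditioned on the context, gives a *base law* $P_0$. It is proportional to the product of the weights along the history.

Divide the steps into intervals, called *blocks*, by starting a new block at each step $\tau$ where $\bar q_\tau$ is constant over histories. We record three facts.

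- Every time-slice starts a block, and different blocks of one time-slice use different edges.
- The classes visited in a block depend only on its own labels. So the blocks are independent under $P_0$.
- A block containing a free step starts with one, because a constant class followed by a fixed label gives a constant class.

The *support* of a function of the history is the set of blocks on which it depends. Let $L_s$ be the last block of time-slice $s$. The entry position of time-slice $s$ depends only on $L_{s-1}$. Hence, for $\tau$ in time-slice $s$,
$$\operatorname{supp}q_\tau\subseteq\{L_{s-1}\}\cup\{\text{blocks of time-slice }s\text{ that start before }\tau\},\tag{3}$$
where $L_{-1}$ is omitted.

*Step 2: the perturbation.* Choose a real number $f(w)$ for each position. For each level, choose a real function $g$ on its state space with sum zero. At a position of level $\ell$ put
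$$\theta_w(x)=\bar\theta(\bar w,x)+\varepsilon^{2^\ell}f(w)g(x).$$
Since the graph is simple, this is a valid parameter for small $\varepsilon$. The conditional law is proportional to $P_0\Phi$, where
$$\Phi=\prod_\tau(1+z_\tau\phi_\tau),\qquad \phi_\tau=f(q_\tau)g_\tau,\qquad g_\tau=\frac{g(x_\tau)}{\bar\theta(\bar q_\tau,x_\tau)},$$
and $z_\tau=\varepsilon^{2^{\ell(\tau)}}$, with $\ell(\tau)$ the level of $\tau$. The covariance of $u$ and $v$ is a positive multiple of
$$\Delta(z)=E_0[\Phi]\,E_0[uv\Phi]-E_0[u\Phi]\,E_0[v\Phi].$$
Regard $\Delta$ for now as a polynomial in separate variables $z_\tau$.

Say that a step $\tau$ *touches* its own block and the blocks of $\operatorname{supp}q_\tau$. Then $\phi_\tau$ depends only on blocks that $\tau$ touches. A set $J$ of steps *connects* two sets of blocks if one can pass from the first to the second in zero or more moves, each between two blocks touched by a common step of $J$.

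Suppose $J$ does not connect the blocks of $i$ and $j$, and set $z_\tau=0$ outside $J$. The law then factorises between two groups of blocks, one containing $i$ and the other $j$, so $\Delta=0$. Thus the variables of every monomial of $\Delta$ form a connecting set.

Define the *cost* of $J$ as $\sum_{\tau\in J}2^{\ell(\tau)}$. We find a unique cheapest connecting set $J^*$, and show that the coefficient of $\prod_{\tau\in J^*}z_\tau$ can be made non-zero. Every other monomial has higher order in $\varepsilon$, so this will finish the proof.

*Step 3: the cheapest set.* Keep two functions, initially $u$ and $v$, and repeat the following.

1. If their supports meet, record them as a pair and stop.
2. Otherwise compare the earliest blocks of the two supports. Let $F$ be the function whose earliest block is later, and let $k$ be the first step of that block.
3. Put $k$ into $J^*$, record the pair $(F,g_k)$, and replace $F$ by $f(q_k)$. Treat $f(q_k)$ as having support $\operatorname{supp}q_k$.

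The chosen steps are free, at most $j$, and strictly decreasing.

None of them is a cut step, so the supports stay non-empty. For $k>i$ this is the hypothesis. If $k\le i$ were a cut step, then none of $u$, $v$ and $q_\tau$ with $\tau\ge k$ would depend on a block before $k$. But by the choice of $k$, the other current support contains such a block. The procedure therefore ends with a connecting set.

To prove optimality, first take two sets of blocks $\mathcal A,\mathcal B$ drawn from $L_{s-1}$ and time-slice $s$, and allow only steps of time-slice $s$. If the sets meet, the empty set is uniquely cheapest. Otherwise let $k$ be the first step chosen by the procedure, say from $\mathcal A$.

Steps before $k$ do not touch $\mathcal A$, so every connecting set contains a step at or after $k$. The procedure uses only steps at or before $k$, and a single later step costs more than all of these together. So a cheapest set has largest element $k$. Its other steps must connect $\operatorname{supp}q_k$ to $\mathcal B$, and any steps that do so suffice. By induction, the procedure gives the unique cheapest set.

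In general, let $i$ and $j$ lie in time-slices $s_0\le s_1$. By (3), only $L_s$ can be touched both from a time-slice up to $s$ and from a later one. Consider the list
$$\text{block of }i,\ \ L_{s_0},\ \dots,\ L_{s_1-1},\ \ \text{block of }j.$$
A set of steps connects its two ends exactly when its parts in time-slices $s_0,\dots,s_1$ connect the successive pairs in this list. These are separate problems of the kind just solved. The procedure solves them from $s_1$ downwards: once a support contains $L_{s-1}$, with $s>s_0$, its blocks in time-slice $s$ play no further part. So $J^*$ is uniquely cheapest.

*Step 4: its coefficient.* The pair recorded at $k$ depends only on the support of $F$. This support is disjoint from the other current support. It lies at or after $k$, whereas all supports created subsequently lie before $k$. The recorded pairs are therefore independent under $P_0$.

List the pairs from the side of $u$, then the last pair, then the pairs from the side of $v$ in reverse. Suitably oriented, they form a chain $(\xi_0,\eta_0),\dots,(\xi_n,\eta_n)$ with $\xi_0=u$, $\eta_n=v$ and $\eta_{r-1}\xi_r=\phi_{k_r}$, where $J^*=\{k_1,\dots,k_n\}$. Put $G_r=E_0[(1,\xi_r)^\top(1,\eta_r)]$. With $z_\tau=0$ outside $J^*$, independence gives
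$$E_0[(1,u)^\top\,\Phi\,(1,v)]=G_0\operatorname{diag}(1,z_{k_1})\,G_1\cdots\operatorname{diag}(1,z_{k_n})\,G_n.$$
Taking determinants, the required coefficient is
$$\prod_{r=0}^n\operatorname{Cov}_0(\xi_r,\eta_r).\tag{4}$$

Each factor is a rational function of the weights, $f$ and $g$. It suffices to show that no factor vanishes identically.

At the first step $k$ of a block, $g_k$ can be made equal to any function of $x_k$ up to an additive constant, and in particular to the indicator of a value. The two members of each pair have supports that meet. If both are functions of labels, Lemma 2 below applies. If exactly one is a function of a position, Lemma 3(1) applies. If both are, Lemma 3(2) applies, and $f$ can be chosen separately on their two levels. So (4) is non-zero for some choice. ∎

The factorisation argument in the next lemma is akin to that used for finite factored sets [18].

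**Lemma 2.** *Two events determined by one block, neither of them impossible or certain, are dependent under some base law.*

*Proof.* For an event $E$, let $Q_E$ be the sum, over the label sequences of the block that lie in $E$, of the product of their weights. Let $Q$ be the sum over all sequences. Distinct sequences give distinct monomials, and $Q$ is homogeneous of degree one in the weights of each step.

Suppose $Q$ has a proper factorisation. The weights of each step then occur in just one factor, and some consecutive steps $\tau-1,\tau$ of the block belong to different factors. Every edge usable at $\tau-1$ then occurs in a monomial with every edge usable at $\tau$. This makes $\bar q_\tau$ constant, contrary to the definition of a block. So $Q$ is irreducible.

Independence of $E$ and $E'$ for all weights would give $QQ_{E\cap E'}=Q_EQ_{E'}$. Then $Q$ divides one factor, say $Q_E$. The degrees are equal, so $Q_E$ is a constant multiple of $Q$, and $E$ is impossible or certain. ∎

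**Lemma 3.** *Let $k$ be the first step of a block.*

1. *Let $E$ be an event, neither impossible nor certain, determined by a block $K\in\operatorname{supp}q_k$. Then $E$ and $q_k$ are dependent under some base law.*
2. *Let $k'>k$ also start a block, and suppose the supports of $q_k$ and $q_{k'}$ meet. Then $k$ and $k'$ lie in the same time-slice, and $q_k$ and $q_{k'}$ are dependent under some base law.*

*Proof.* Let $k$ lie in time-slice $s$, with entry position $W$. For a positive function $h$ on positions, a *tilt* multiplies the weight of each level-$m$ edge by the value of $h$ at the position it enters. This multiplies the law of $W$ by $h$, up to normalisation. It does not affect the blocks of time-slice $s$ before $k$, whose levels are less than $m$.

For part 1, suppose first that $K$ lies in time-slice $s$. The position $q_k$ is a function of $W$, $K$ and the other blocks of that time-slice before $k$, which are independent. Fix values of $W$ and of those other blocks for which $q_k$ is a non-constant function of $K$. By Lemma 2, choose the weights of $K$ so that this function and $E$ are dependent. Make the fixed values of the other blocks nearly certain through their weights. Then make the fixed value of $W$ nearly certain by a tilt. Dependence follows by continuity.

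Otherwise $K=L_{s-1}$. Let $\mathsf A$ be the two-row matrix giving the joint law of $1_E$ and $W$. Let $\mathsf B$ be the transition matrix from $W$ to $q_k$. Both are restricted to the possible values of $W$. Since $W$ is a non-constant function of $K$, Lemma 2 shows that for some weights $\mathsf A$ has two non-proportional columns. Since $q_k$ depends on $W$, concentrating the intervening labels shows that for some weights $\mathsf B$ has two different rows. Both conditions are the non-vanishing of a rational function, so some weights satisfy both.

Proportionality of columns and equality of rows are now two equivalence relations on the values of $W$, each with at least two classes. Some pair of values is inequivalent under both. Indeed, take a pair inequivalent under the first relation. If it is equivalent under the second, any value outside that second class forms a suitable pair with one of its members.

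After a tilt, the joint law of $1_E$ and $q_k$ is proportional to $\mathsf A\operatorname{diag}(h)\mathsf B$. This has rank two when $h$ is sufficiently concentrated on the chosen pair.

For part 2, suppose $k'$ lies in a later time-slice. By (3), every block of $\operatorname{supp}q_{k'}$ is $L_s$ or later, and so starts at or after $k$. The supports would then be disjoint. So the time-slice is the same.

Since $q_{k'}$ depends on a block before $k$, there are labels for the steps $k,\dots,k'-1$ that send two possible values of $q_k$ to different positions. These steps form whole blocks, so their labels are independent of $q_k$. Make the chosen labels nearly certain. The conditional law of $q_{k'}$ then varies with $q_k$. ∎

## Appendix B. Proof of Theorem 3

Clearly 2 implies 1.

To see that 1 implies 3, fix a faithful $\theta$, using Theorem 2. For fixed pairs of values of $X(0)$ and $Y(t)$, group the matrices in the proof of that theorem by time-slice. The minor (1) then has the form $\alpha M(o_1)\cdots M(o_{t-1})\beta(o_t)$. This is a series, with matrices
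$$\begin{pmatrix}M(o)&\beta(o)\\0&0\end{pmatrix}\tag{5}$$
and the last unit vector as its final vector. The sum of the squares of these finitely many series has zero set $\mathcal L$.

Now suppose that $\mathcal L$ is the zero set of a series $\varphi$. Using (5) with $\beta(o)=M(o)\beta$, assume that the final vector is a unit vector. We change the representation three times without changing the words on which it vanishes.

First, the entries generate a finite extension of a field $\mathbb Q(y_1,\dots,y_l)$, with the $y_j$ algebraically independent. Replace each entry by its matrix of multiplication in a basis of this extension. The value on a word becomes the matrix of multiplication by the old value, which is zero exactly when the old value is. Clear denominators, so that all entries lie in $\mathbb Z[y]$. The final vector has become a constant matrix.

Second, let $e\ge1$ bound the degree of all entries in each variable, and put $z_j=y_j^e$. The ring $\mathbb Z[y]$ is free over $\mathbb Z[z]$, with a basis of monomials whose exponents are less than $e$. Again replace each entry by its matrix of multiplication. All exponents that arise are less than $2e$, so the new entries have degree at most one in each $z_j$.

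Third, turn the matrix-valued product into a scalar. Multiply it on the left by a row of new indeterminates and on the right by a column of further ones, and add these to the list $z$. We obtain
$$\varphi'(o_1\cdots o_t;z)=\alpha'(z)M'(o_1;z)\cdots M'(o_t;z)\beta'(z),$$
which is the zero polynomial exactly on $\mathcal L$. The indeterminates of $\beta'$ occur nowhere else. So the entries of $\alpha'$, $M'(o)$ and $M'(o)\beta'$ are integer polynomials of degree at most one in each indeterminate.

Take an exogenous variable $O$ with state space $\Sigma$, and exogenous $\{0,1\}$-valued variables $\Xi_j$ with $P(\Xi_j=1)=z_j$. Apply Lemma 1 to $\Omega=(O,\Xi)$ and the integer series
$$\alpha'(\Xi(0))\,M'(O(1);\Xi(1))\cdots M'(O(t);\Xi(t))\,\beta'(\Xi(t)).$$
By independence and the bound on degrees, its mean given $O(1)\cdots O(t)=o_1\cdots o_t$ is $\varphi'(o_1\cdots o_t;z)$.

By (2), the mean of $Y(t)$ in this context has slope $\gamma_t\varphi'(o_1\cdots o_t;z)$ in $X(0)$. Both variables are binary, so they are independent exactly when this slope is zero. That happens for all parameters exactly when $o_1\cdots o_t\in\mathcal L$. ∎

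## Appendix C. Proof of Theorem 4

*The construction.* Let $O_1,O_2$ be exogenous with values in $\{0,1,*\}$. We call them *sensors*. A time-slice is *live* if neither sensor is $*$, and *blank* if both are. Let $\Omega(t)=(O_1(t),O_2(t))$ in a live time-slice, and $\Omega(t)=\dagger$ otherwise. Put $\nu_t=-1$ in a blank time-slice and $\lambda_t=-1$ in a live one, and let each be $1$ otherwise.

Define $\varphi$ to be $0$ on words containing $\dagger$, and $1$ on the other words of odd length. On the other words of length $2n$ put
$$\varphi=\alpha\prod_{r=1}^n\Big(\sum_{j=1}^2\big(O_j(2r-2)-O_j(2r-1)\big)M_j\Big)\beta.\tag{6}$$
This is an integer series, because the indices can store the parity and the first letter of each pair. Add $X,K,V,Y$ by Lemma 1. Then add
$$G(0)\leftarrow\nu_0X(0),\qquad G(t)\leftarrow\nu_tG(t-1),$$
$$H(0)\leftarrow\lambda_0,\qquad H(t)\leftarrow\lambda_tH(t-1),\qquad S(t)\leftarrow G(t).$$
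Finally, let $T(t)\in\{\pm1\}$ have four stages, selected by $(Y(t),H(t))$. The variables $G$ and $H$ will force a separating set to contain a sensor from every time-slice up to $t$. The choice of sensors will then select a matrix product.

*Step 1: removing $S$ and $T$.* Fix $t\ge1$ and $C$. Let $C^\circ$ consist of the sensors in $C$ from time-slices $0,\dots,t$. If $S(t)\perp T(t)\mid C$ is implied, then so is
$$G(t)\perp(Y(t),H(t))\mid C^\circ.\tag{7}$$

To see this, let $S$ and $T$ have conditional means $\varepsilon G$ and $\varepsilon\chi(Y,H)$, for any real function $\chi$. No variable depends on $S$ or $T$, so
$$\operatorname{Cov}(S(t),T(t)\mid C)=\varepsilon^2\operatorname{Cov}\big(G(t),\chi(Y(t),H(t))\mid C\big).$$
As $\varepsilon\to0$, the likelihood of the observed copies of $S$ and $T$ tends to a positive constant. Sensors after time $t$ are independent of everything up to time $t$. So the last covariance tends to the covariance given $C^\circ$, which must therefore vanish. Since $G$ is binary, this gives (7).

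Conversely, if $C=C^\circ$, then (7) gives $S(t)\perp T(t)\mid C$, because $S(t)$ and $T(t)$ are generated independently from its two sides.

*Step 2: if (7) is implied, each time-slice $0,\dots,t$ has a sensor in $C^\circ$.* Take $a_G=a_H=0$, with $b_G$, $b_H$ and $E[X(0)]$ non-zero. Let $c$ give the value $*$ to every sensor in $C^\circ$. Then $\operatorname{Cov}(G(t),H(t)\mid c)$ is a non-zero multiple of
$$\prod_{s=0}^tE[\nu_s\lambda_s\mid c]-\prod_{s=0}^tE[\nu_s\mid c]\,E[\lambda_s\mid c].$$
Take $P(O_1=*)$ close to $0$ and $P(O_2=*)$ close to $1$. A time-slice with an observed sensor has $\lambda_s=1$ and contributes the same non-zero factor to both products.

Let $p$ and $p'$ be the probabilities of a blank and a live time-slice. Both are small and positive. If $l\ge1$ time-slices have no observed sensor, the remaining factor is
$$(1-2p-2p')^l-\big((1-2p)(1-2p')\big)^l<0.$$
This contradicts (7).

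*Step 3: a conditional independence.* Suppose each time-slice $0,\dots,t$ has a sensor in $C^\circ$, and let $c$ be any value of $C^\circ$. An observed $*$ fixes $\Omega(s)=\dagger$, and any other observed value fixes $\nu_s=1$. So in each time-slice one of $\nu_s$ and $\Omega(s)$ is constant. Hence, given $c$, the sequence $\nu$, the sequence $\Omega$ and $X(0)$ are mutually independent.

Now $G$ is generated from $(X(0),\nu)$, and $(Y,H)$ from $(X(0),\Omega)$, with independent further randomness. Therefore
$$G(t)\perp(Y(t),H(t))\mid X(0),\,c.\tag{8}$$

*Step 4: separation gives a zero of $\psi$.* Suppose (7) is implied, and let $c$ contain no $*$. By Step 2, all $\nu_s$ equal $1$. By (8) and (2),
$$\operatorname{Cov}(G(t),Y(t)\mid c)=b_G^{t+1}\gamma_t\operatorname{Var}(X(0))\,E[\varphi\mid c].$$
So $E[\varphi\mid c]=0$. Since $\varphi$ vanishes unless all time-slices $0,\dots,t$ are live, we also have $E[\varphi\mid c,\text{ all live}]=0$. If $t+1$ were odd, this mean would be $1$. Hence $t=2n-1$ for some $n\ge1$.

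Given that all time-slices are live, the sensors remain independent. The mean is therefore (6) with each unobserved copy of $O_j$ replaced by $\mu_j=P(O_j=1\mid O_j\neq*)$. This expression is affine in each observed value and vanishes whenever those values lie in $\{0,1\}$. So all its coefficients vanish.

For each $r$, choose $i_r$ with $O_{i_r}(2r-2)\in C^\circ$. The coefficient of $\prod_rO_{i_r}(2r-2)$ is $\psi(\mathbf i)$, so $\psi(\mathbf i)=0$. This proves part 2, and necessity in part 1.

*Step 5: a zero of $\psi$ gives separation.* Let $\psi(\mathbf i)=0$, $t=2n-1$ and $C=C_{\mathbf i}$. We first show that $E[\varphi\mid c]=0$ for every $c$. If $c$ contains a $*$, then $\varphi=0$. Otherwise the unobserved sensor contributes $\mu_j-\mu_j=0$ to each factor of (6), and the mean is a multiple of $\psi(\mathbf i)$.

Given $X(0)$ and $\Omega$, the variables $Y(t)$ and $H(t)$ are independent, and the law of $H(t)$ depends only on $\lambda_0,\dots,\lambda_t$. So for any function $\chi$, the slope in $X(0)$ of $E[Y(t)\chi(H(t))\mid X(0),c]$ is
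$$\gamma_t\,E\big[\varphi\cdot E[\chi(H(t))\mid\Omega]\ \big|\ c\big].$$
The inner mean takes a single value on the event that all time-slices are live, and $\varphi$ vanishes off that event. The slope is thus a multiple of $E[\varphi\mid c]=0$.

Since $H(t)$ is itself independent of $X(0)$ given $c$, and $Y$ is binary, we obtain $X(0)\perp(Y(t),H(t))\mid c$. Together with (8) this gives (7), and Step 1 completes part 1.

By parts 1 and 2, a separating set exists at some time $t\ge1$ exactly when $\psi$ has a zero. Undecidability follows from [16]. ∎
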